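# Exceptional Sets for Nonsmooth Chain Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's chain rules for compositions $F\circ f$, with $F$ nondecreasing, depend on qualification conditions. We ask where the rules can fail when these conditions are dropped. For the Ursescu derivative on a normed space, and among points where the data are calm from below, we characterize the sets on which failure can occur. They generate the $\sigma$-ideal of $\sigma$-directionally porous sets. For a Radon measure $\mu$ on $\mathbb R^d$, the directions in which the rule holds $\mu$-almost everywhere for all such data form an explicit closed convex cone, and every closed convex cone occurs. For the Clarke cone, the sum formula can fail at every point of the plane, for functions with any prescribed concave non-Lipschitz modulus of continuity.

## 1. Introduction

Let $f=(f_1,\dots,f_n)$, with $f_i:E\to\mathbb R\cup\{+\infty\}$, and let $F:\mathbb R^n\to\bar{\mathbb R}$ be isotone, that is, nondecreasing in the coordinatewise order. Ward [15] proved the inequality

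$$(F\circ f)^A(x;y)\le F^A\big(f(x);f_1^A(x;y),\dots,f_n^A(x;y)\big)\tag{1}$$

for the Ursescu cone $A=k$ and for the Clarke cone $A=T$. In each case he assumed two qualification conditions at $x$. His Remark 3.12 shows that, without them, the sum formula for epi-derivatives can break down at a point.

Later work has weakened the qualification conditions, notably to metric subregularity and inner calmness* [3, 9]. We take up a different question. *If no qualification is imposed, how large can the set of points be at which* (1) *fails?* The two cones give opposite answers.

In Section 2 we treat $A=k$ on a normed space, at points where $F$ and the $f_i$ are calm from below. We describe the exceptional sets exactly, up to passage to subsets. Each is $\sigma$-directionally porous, although the qualification conditions may fail on a set of positive measure. In Section 3 we fix a Radon measure $\mu$ on $\mathbb R^d$ and find the largest field of directions in which the rule holds $\mu$-almost everywhere. It is a field of convex cones, which need not be subspaces. In Section 4 we construct two continuous functions on the plane whose Clarke and limiting subgradient sets are everywhere nonempty and violate the sum formula at every point.

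The closest earlier results concern differentiability. Preiss and Zajíček [10], Ioffe [5], and Zajíček [17] showed that various relations between directional derivatives of one function hold outside small sets, often $\sigma$-directionally porous ones. Maleva and Preiss [6] studied chain rules for upper derivatives of locally Lipschitz functions. Alberti and Marchese [1] found the largest field of subspaces along which every Lipschitz function is differentiable $\mu$-almost everywhere, and Theorem 3.4 is modeled on their result. We also borrow three ideas:

- the decomposition into sets of uniform calmness, familiar from proofs of Stepanov's theorem (see [17, Proposition 4.1]);
- the relation between porous sets and holes of small measure [2, 8];
- the existence of a continuous vector field tangent to foliations that cross each other [4].

To our knowledge, the exceptional sets of (1) have not been studied before.

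Throughout, $E\ne\{0\}$ is a real normed space and $B(x,r)$ is a closed ball. For $x\in C\subset E$, we write

$$k(C,x):=\{y\mid \operatorname{dist}(x+ty,C)=o(t)\text{ as }t\downarrow0\},\qquad k^\infty(C,x):=\{y\mid k(C,x)+y\subset k(C,x)\}.$$

The cone $k^\infty(C,x)$ is convex and is contained in $k(C,x)$. For a tangent cone $A$ and a function $g$ finite at $x$, put

$$g^A(x;y):=\inf\{r\mid (y,r)\in A(\operatorname{epi}g,(x,g(x)))\}.$$

For real $r$, we thus have $g^k(x;y)\le r$ exactly when there are points $x_t=x+ty+o(t)$ with $g(x_t)\le g(x)+tr+o(t)$. The contingent cone $K$ gives

$$g^K(x;y)=\liminf_{t\downarrow0,\ v\to y}\frac{g(x+tv)-g(x)}t .$$

The function $g$ is *epi-differentiable* at $x$ if $g^K(x;\cdot)$ is proper and equals $g^k(x;\cdot)$ [12, 15]. A composition is given the value $+\infty$ whenever one of its inner arguments is $+\infty$. The *sum formula* is (1) for $F(u_1,u_2)=u_1+u_2$.

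A set $N$ is *directionally porous* if $k(N,x)\ne E$ for every $x\in N$, and *$\sigma$-directionally porous* if it is a countable union of such sets. These sets are meager. In a separable Banach space they are contained in Aronszajn null sets [10], so in $\mathbb R^d$ they are Lebesgue null.

## 2. A Chain Rule without Qualification Conditions

In this section and the next, (1) is understood with $A=k$.

**Definition 2.1.** (a) A function $g$ is *calm from below* at $x$ if $g(x)$ is finite and $g(z)\ge g(x)-m\|z-x\|$ for some $m$ and all $z$ near $x$.

(b) A point $x$ is *admissible* for $(F,f)$ if each $f_i$ is calm from below at $x$, $F$ is calm from below at $f(x)$, and $F$ is isotone on the union of $\{u\mid u\ge f(z)\text{ for some }z\}$ with a neighborhood of $f(x)$. An admissible point is *exceptional* if (1) fails there for some $y$.

(c) A *filtration* is an increasing sequence $(A_m)$ of closed subsets of $E$. For $x\in\bigcup A_m$, we denote by $A(x)$ the first $A_m$ that contains $x$.

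Calmness from below is equivalent to properness of $g^K(x;\cdot)$. It is therefore part of the hypotheses of the chain rule for epi-derivatives [15, Corollary 3.10]. It is stronger than the properness of $g^k(x;\cdot)$ used in [15, Theorem 3.6]. No semicontinuity or measurability of the data is assumed.

**Theorem 2.2.** *For every $(F,f)$ there is a filtration covering the admissible points such that* (1) *holds whenever $x$ is admissible and $y\in k(A(x),x)$. If in addition each $f_i$ is epi-differentiable at $x$ and $F$ is epi-differentiable at $f(x)$, then for these $y$,*

$$(F\circ f)^K(x;y)=(F\circ f)^k(x;y)=F^k\big(f(x);f_1^k(x;y),\dots,f_n^k(x;y)\big).\tag{2}$$

*Proof.* Let $C_m$ be the set of admissible $x$ such that

$$\begin{aligned}f_i(z)&\ge f_i(x)-m\|z-x\|&&\text{for all $i$, whenever }\|z-x\|<1/m,\\ F(u)&\ge F(f(x))-m\|u-f(x)\|&&\text{whenever }\|u-f(x)\|<1/m.\end{aligned}\tag{3}$$

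Put $A_m:=\operatorname{cl}C_m$. Let $x$ be admissible, let $y\in k(A(x),x)$, and choose $m$ with $x\in C_m$. Since $A(x)\subset A_m$, there are points $x_t\in C_m$ with $x_t=x+ty+o(t)$.

Applying (3) at both $x$ and $x_t$ gives $|f_i(x_t)-f_i(x)|\le m\|x_t-x\|$ for small $t$. Together with calmness at $x$, this shows that $d_i:=f_i^k(x;y)$ is finite. Choose $z^i_t=x+ty+o(t)$ with $f_i(z_t^i)\le f_i(x)+td_i+o(t)$. By (3) at $x_t$,

$$f_i(x_t)\le f_i(z_t^i)+m\|z_t^i-x_t\|\le f_i(x)+td_i+o(t).\tag{4}$$

The same points $x_t$ therefore serve for all the $f_i$.

Write $d:=(d_1,\dots,d_n)$ and let $r\ge F^k(f(x);d)$ be real. Choose $u_t=f(x)+td+o(t)$ with $F(u_t)\le F(f(x))+tr+o(t)$. Let $w_t$ be the coordinatewise minimum of $u_t$ and $f(x_t)$. By (4), $w_t=f(x_t)+o(t)$. Using (3) at $x_t$ and then isotonicity, we get

$$F(f(x_t))\le F(w_t)+o(t)\le F(u_t)+o(t)\le F(f(x))+tr+o(t).$$

This proves (1).

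For (2), we repeat the standard lower estimate [16, Proposition 6.1]. Now $d_i=f_i^K(x;y)$. Suppose that $t_j\downarrow0$, that $z_j=x+t_jy+o(t_j)$, and that $f(z_j)$ is finite. The coordinatewise minimum $w_j$ of $f(z_j)$ and $f(x)+t_jd$ equals $f(x)+t_jd+o(t_j)$, and $F(f(z_j))\ge F(w_j)$ for large $j$. Hence $(F\circ f)^K(x;y)\ge F^K(f(x);d)=F^k(f(x);d)$. Since $(F\circ f)^K\le(F\circ f)^k$, (2) follows. ∎

The next theorem shows that nothing more can be said, even for sums.

**Theorem 2.3.** *Let $(A_m)$ be any filtration. There are bounded lower semicontinuous functions $f_1,f_2:E\to\mathbb R$ such that, at every $x\in\bigcup A_m$, both are epi-differentiable and the sum formula holds in the direction $y$ if and only if $y\in k(A(x),x)$. If $E$ is finite dimensional, $f_1$ and $f_2$ may be taken continuous.*

*Proof.* We may discard any empty $A_m$. Put $U_m:=E\setminus A_m$ and $d_m:=\min\{\operatorname{dist}(\cdot,A_m),1\}$.

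We first choose pairwise disjoint sets $Z_1^1,Z_1^2,Z_2^1,Z_2^2,\dots$ such that $Z_m^i$ is a locally finite subset of $U_m$ and

$$\operatorname{dist}(z,Z^i_m)\le d_m(z)^2\qquad(z\in U_m).\tag{5}$$

By paracompactness, $U_m$ has a locally finite cover by nonempty open sets $V$ with $\operatorname{diam}V\le\inf_Vd_m^2$. Form $Z^i_m$ by picking one point from each $V$. The finitely many sets chosen earlier are locally finite in $U_m$, hence nowhere dense there, and so can be avoided.

Fix $m$, and let $P^i:=U_m\cap\bigcup_{j\le m}Z_j^i$. For $p\in P^2$, let $r_p>0$ be one third of the distance from $p$ to $(P^1\cup P^2\cup A_m)\setminus\{p\}$. The balls $B(p,r_p)$ are disjoint and miss $P^1$.

They also form a locally finite family in $U_m$. Indeed, suppose that $z_l\in B(p_l,r_{p_l})$ converge to $z\in U_m$, with the $p_l$ distinct. The triangle inequality gives $\max\{r_{p_l},r_{p_{l'}}\}\le\|z_l-z_{l'}\|$ for $l\neq l'$. Thus $p_l\to z$, which contradicts the local finiteness of $P^2$. Consequently

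$$\chi_m(z):=\sum_{p\in P^2}\big(1-\|z-p\|/r_p\big)^+$$

is locally Lipschitz and directionally differentiable on $U_m$. It takes values in $[0,1]$, equals $0$ on $P^1$, and equals $1$ on $P^2$.

Let $h_m:=1$ on $U_m$. In finite dimensions, take instead a smooth $h_m$ on $U_m$ with $d_m/2\le h_m\le d_m$. Define

$$f_1:=\sum_m2^{-m}h_m\chi_m,\qquad f_2:=\sum_m2^{-m}h_m(1-\chi_m),$$

where the $m$th terms are $0$ on $A_m$. These functions are bounded and lower semicontinuous, and they are continuous in the finite-dimensional case.

Let $m$ be the first index with $x\in A_m$. Write $f_i=g_i+R_i$, where $g_i$ is the sum of the terms of index less than $m$. Near $x$, the function $g_i$ is Lipschitz and directionally differentiable. The remainder $R_i$ is nonnegative and vanishes on $A_m\cup Z_m^i$. By (5), this set comes within $t^2\|y\|^2$ of $x+ty$, for every $y$. Hence $R_i^k(x;\cdot)=R_i^K(x;\cdot)=0$, and $f_i$ is epi-differentiable at $x$ with epi-derivative $g_i'(x;\cdot)$.

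Finally, $R:=R_1+R_2$ vanishes on $A_m$ and satisfies $R\ge2^{-m-1}d_m$. So $R^k(x;y)=0$ if $y\in k(A_m,x)$, and $R^k(x;y)>0$ otherwise. The assertion follows from

$$(f_1+f_2)^k(x;y)=g_1'(x;y)+g_2'(x;y)+R^k(x;y).\qquad∎$$

**Corollary 2.4.** (a) *A set $N\subset E$ consists of exceptional points for some $(F,f)$ if and only if some filtration covers $N$ and satisfies $k(A(x),x)\ne E$ for all $x\in N$.*

(b) *For every $(F,f)$, the exceptional points form a $\sigma$-directionally porous set.*

(c) *For every directionally porous set $N$, there are two functions, epi-differentiable at every point of $E$, whose sum formula fails at every point of $N$. Thus the sets in* (a) *generate the $\sigma$-ideal of $\sigma$-directionally porous sets.*

*Proof.* Part (a) combines Theorems 2.2 and 2.3. For (b), each set $\{x\in A_m\mid k(A_m,x)\ne E\}$ is directionally porous. For (c), apply Theorem 2.3 with $A_1:=\operatorname{cl}N$ and $A_m:=E$ for $m\ge2$. ∎

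**Remark 2.5.** (a) Corollary 2.4(b) cannot be obtained by showing that the usual qualification conditions are generically satisfied. Let $C\subset\mathbb R$ be a Cantor set of positive measure, whose bounded gaps have midpoints $c_j$ and lengths $l_j$. Consider the indicator functions of

$$C_1:=C\cup\{c_j\}_{j\ge1},\qquad C_2:=C\cup\{c_j+l_j/(j+2)\}_{j\ge1}.$$

Their epigraphs have empty interior, so condition (15) of [15] fails at every point of $C=C_1\cap C_2$. Metric subregularity fails at every such point too, since $\operatorname{dist}(c_j,C)/\operatorname{dist}(c_j,C_2)\to\infty$.

(b) The sets in Corollary 2.4(a) are not closed under unions, so (c) does not extend to all $\sigma$-directionally porous sets. Suppose that every nonempty relatively open subset of the Cantor set $C$ has positive measure. Let $N_1:=\{x\in C\mid k(C,x)\ne\mathbb R\}$, which is residual in $C$. Let $N_2$ be a countable set of density points of $C$ that is dense in $C$. Each $N_i$ satisfies the condition in Corollary 2.4(a).

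Now let a filtration cover $N_1\cup N_2$. By Baire's theorem, there is a first $A_m$ that contains a nonempty relatively open subset of $C$. That subset contains a point $x\in N_2\setminus A_{m-1}$, and $k(A(x),x)=\mathbb R$ there.

## 3. The Ursescu Tangent Cone: Rules Valid Almost Everywhere

A singular measure may be carried by a porous set, and then Corollary 2.4(b) gives no information about almost every point. Some directions may nevertheless be safe. Let $\mu$ be a Radon measure on $\mathbb R^d$.

**Definition 3.1.** For $x\in\operatorname{spt}\mu$, the *doubling cone* $D(\mu,x)$ is the set of $y$ such that for every $\varepsilon>0$ there is $\delta>0$ with

$$\liminf_{t\downarrow0}\frac{\mu(B(x+ty,\varepsilon t))}{\mu(B(x,\delta t))}>0.\tag{6}$$

This is a closed cone containing $0$. We will use Besicovitch's covering theorem [7, Theorem 2.7] in the following form. If each point of a bounded set is the center of a given closed ball, and the radii are bounded, then countably many of these balls cover the set with multiplicity at most $b=b(d)$.

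**Lemma 3.2.** *If $A$ is closed, then $D(\mu,x)\subset k^\infty(A,x)$ for $\mu$-almost every $x\in A$.*

*Proof.* We first prove the inclusion with $k$ in place of $k^\infty$. For a positive integer $R$, let $P_R$ be the set of $x\in A\cap B(0,R)$ such that, for arbitrarily small $r>0$, some closed ball $H$ satisfies

$$H\subset B(x,Rr),\qquad\operatorname{dist}(H,A)\ge r,\qquad\mu(B(x,r))\le R\,\mu(H).\tag{7}$$

Suppose $y\in D(\mu,x)\setminus k(A,x)$. Then $\operatorname{dist}(x+t_jy,A)\ge2\varepsilon t_j$ for some $\varepsilon>0$ and $t_j\downarrow0$. Take $\delta\le\varepsilon$ in (6), and put $H:=B(x+t_jy,\varepsilon t_j)$ and $r:=\delta t_j$. This shows that $x$ belongs to some $P_R$. It is therefore enough to prove that each $P_R$ is null.

Given $\eta\in(0,1)$, cover $P_R$ with multiplicity at most $b$ by balls $B(x_i,r_i)$, with $r_i<\eta$, that have companions $H_i$ as in (7). If $z\in H_i$ and $\rho:=\operatorname{dist}(z,A)$, then $\rho/R\le r_i\le\rho$ and $B(x_i,r_i)\subset B(z,(R+1)\rho)$. A comparison of volumes shows that $z$ lies in at most $b':=b(R(R+1))^d$ of the $H_i$. The outer measure of $P_R$ is therefore at most

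$$R\sum_i\mu(H_i)\le Rb'\,\mu\{z\in B(0,2R)\mid0<\operatorname{dist}(z,A)\le R\eta\},$$

and this tends to $0$ with $\eta$.

Now apply what we have proved to the countably many closed sets

$$S(y',\varepsilon,j):=\{x\in A\mid\operatorname{dist}(x+ty',A)\le\varepsilon t\text{ for }0<t<1/j\},$$

where $y'$ and $\varepsilon>0$ are rational and $j\in\mathbb N$. For almost every $x$, we have $D(\mu,x)\subset k(S,x)$ for each such $S$ containing $x$. Fix such an $x\in A$, and let $y\in k(A,x)$ and $z\in D(\mu,x)$.

Given a rational $\varepsilon>0$, choose a rational $y'$ with $\|y-y'\|<\varepsilon/2$. Then $x\in S:=S(y',\varepsilon,j)$ for some $j$, so there are $x_t\in S$ with $x_t=x+tz+o(t)$. It follows that $\operatorname{dist}(x+t(y+z),A)\le2\varepsilon t+o(t)$. Hence $y+z\in k(A,x)$, as required. ∎

**Lemma 3.3.** *There is a filtration $(A_m)$, contained in $\operatorname{spt}\mu$ and covering $\mu$-almost all of $\mathbb R^d$, such that $k(A_m,x)\subset D(\mu,x)$ for all $m$ and all $x\in A_m$.*

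*Proof.* Let $(y_l,\varepsilon_l)$ run through the pairs consisting of a rational vector and a positive rational number, each pair occurring infinitely often. Let $N_l$ be the set of $x\in\operatorname{spt}\mu\cap B(0,l)$ with

$$\liminf_{t\downarrow0}\frac{\mu(B(x+ty_l,3\varepsilon_lt))}{\mu(B(x,\varepsilon_lt))}=0.$$

Given $\eta>0$, cover $N_l$ with multiplicity at most $b$ by balls $B(x_i,\varepsilon_lt_i)$, where $x_i\in N_l$, $t_i<1/l$, and the above ratio at $(x_i,t_i)$ is less than $\eta$. Let $O_l$ be the union of the interiors of the balls $B(x_i+t_iy_l,3\varepsilon_lt_i)$. Then $\mu(O_l)\le\eta b\,\mu(B(0,l+\varepsilon_l))$, and we choose $\eta$ so that this is at most $2^{-l}$. The sets

$$A_m:=\operatorname{spt}\mu\setminus\bigcup_{l\ge m}O_l$$

form a filtration that covers almost every point.

Let $x\in A_m$ and $y\notin D(\mu,x)$. Take an $\varepsilon$ for which (6) fails for every $\delta$. Choose a positive rational $\varepsilon'\le\varepsilon/4$ and a rational $y'$ with $\|y-y'\|\le\varepsilon'$. Then $x\in N_l$ for infinitely many $l\ge m$ with $(y_l,\varepsilon_l)=(y',\varepsilon')$.

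For each such $l$, some ball $B(x_i,\varepsilon't_i)$ of the $l$th cover contains $x$. The point $x+t_iy$ is then within $2\varepsilon't_i$ of $x_i+t_iy'$, so $\operatorname{dist}(x+t_iy,A_m)\ge\varepsilon't_i$. Since $t_i<1/l$, we conclude that $y\notin k(A_m,x)$. ∎

**Theorem 3.4.** *Let $\mu$ be a Radon measure on $\mathbb R^d$.*

(a) *The cone $D(\mu,x)$ is convex for $\mu$-almost every $x$.*

(b) *For every $(F,f)$ and $\mu$-almost every admissible $x$, inequality* (1) *holds for all $y\in D(\mu,x)$. So does* (2), *if each $f_i$ is epi-differentiable at $x$ and $F$ is epi-differentiable at $f(x)$.*

(c) *There are bounded continuous functions $f_1,f_2$ such that, at $\mu$-almost every $x$, both are epi-differentiable and their sum formula fails for every $y\notin D(\mu,x)$.*

*Proof.* For the filtration of Lemma 3.3 and almost every $x\in A_m$, Lemma 3.2 gives

$$k(A_m,x)\subset D(\mu,x)\subset k^\infty(A_m,x)\subset k(A_m,x).$$

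These cones are thus equal, which proves (a). Applying Theorem 2.3 to this filtration proves (c). For (b), apply Lemma 3.2 to each member of the filtration in Theorem 2.2. ∎

**Remark 3.5.** (a) If $\mu$ is surface measure on a $C^1$ submanifold, then $D(\mu,x)$ is the tangent space. If $\mu$ is a doubling measure with support $\mathbb R^d$, then $D(\mu,x)=\mathbb R^d$.

(b) Let $V(\mu,x)$ be the Alberti–Marchese bundle [1]. Every Lipschitz function is differentiable along $V(\mu,x)$ almost everywhere. Applying this to $\operatorname{dist}(\cdot,A_m)$, with $A_m$ from Lemma 3.3, gives $V(\mu,x)\subset D(\mu,x)$ almost everywhere. The inclusion can be strict. For a singular doubling measure on the line [14], we have $V=\{0\}$ almost everywhere, while $D=\mathbb R$.

The bundle $V$ consists of subspaces. No such restriction applies to $D$.

**Theorem 3.6.** *For every closed convex cone $\Gamma\subset\mathbb R^d$ containing $0$, there is a nonzero finite Borel measure $\mu$ with $D(\mu,x)=\Gamma$ for $\mu$-almost every $x$.*

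*Proof.* Put $\Omega:=(0,1)^d$. If $\Gamma=\mathbb R^d$, use Lebesgue measure on $\Omega$. Otherwise

$$\Gamma=\{y\mid\langle p,y\rangle\ge0\text{ for all }p\in P\}$$

for a countable set $P$ of unit vectors. Choose $p_j\in P$ and $\beta_j\in(0,1/8]$ such that $\beta_j\to0$ and $\sum_{p_j=p}\beta_j=\infty$ for each $p\in P$.

*Step 1: the weights.* Let $\theta$ be the $1$-periodic function equal to $2(1-s)$ on $[0,1)$, and let $\theta_j(s)$ be its mean over $[s,s+\beta_j]$. Then $\theta_j$ is continuous, takes values in $(0,2]$, and has mean $1$. The function $\theta_j(s)+2s$ is nondecreasing, and

$$\theta_j\ge1\text{ on }[0,3\beta_j],\qquad\theta_j\le8\beta_j\text{ on }[-4\beta_j,-\beta_j].\tag{8}$$

For frequencies $N_j$ to be chosen, put

$$w_j(x):=\theta_j(N_j\langle p_j,x\rangle),\qquad G_j:=\{x\mid N_j\langle p_j,x\rangle\in[\beta_j,2\beta_j]+\mathbb Z\}.$$

Since $\theta\ge2\operatorname{dist}(\cdot,\mathbb Z)$, the mean of $w_j$ over any ball of radius $r$ is at least $c\min\{N_jr,1\}$, with $c=c(d)>0$.

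Let $W_j:=w_1\cdots w_j$ and $W_0:=1$, and let $\nu_j$ be the measure $W_j\,dx$ on $\Omega$. Write

$$U(p,i,l):=\Omega\setminus\bigcup_{i\le q\le l,\ p_q=p}G_q,\qquad\pi(p,i,l):=\prod_{i\le q\le l,\ p_q=p}(1-\beta_q).$$

*Step 2: the scales.* We choose positive numbers $\rho_1,N_1,\rho_2,N_2,\dots$, in this order, so that:

(i) $W_{j-1}(z)\le2W_{j-1}(x)$ whenever $x,z\in\Omega$ and $\|z-x\|\le j\rho_j$, and $j\rho_j\le\beta_{j-1}/N_{j-1}$ for $j\ge2$;

(ii) $N_j\rho_j\ge j$;

(iii) $|\log(\nu_j(B)/\nu_{j-1}(B))|\le2^{-j}$ for every ball $B\subset\Omega$ of radius at least $\rho_j/j$;

(iv) $\nu_j(\Omega)<2$, and $\nu_j(U(p,i,l))<2\pi(p,i,l)$ for $p\in P$ and $i\le l\le j$.

Condition (i) holds for small $\rho_j$. As $N_j\to\infty$, the Riemann–Lebesgue lemma for periodic functions gives

$$\int\psi w_j\to\int\psi,\qquad\int_{G_j}\psi w_j\to\Big(\int_{\beta_j}^{2\beta_j}\theta_j\Big)\int\psi,$$

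uniformly for $\psi$ in compact subsets of $L^1$. The factor in parentheses is at least $\beta_j$, by (8). Only finitely many distinct sets occur in (iv). Hence (ii)–(iv) hold for large $N_j$, by induction. Note that $\rho_j\downarrow0$.

Let $\mu$ be the restriction to $\Omega$ of a weak* subsequential limit of $(\nu_j)$. The sets $U(p,i,l)$ are open, so (iv) gives $\mu(U(p,i,l))\le2\pi(p,i,l)$, which tends to $0$ as $l\to\infty$. Thus for each $p\in P$, almost every $x$ lies in $G_j$ for infinitely many $j$ with $p_j=p$.

*Step 3: masses of balls.* Fix $x\in\Omega$, $y$, $\varepsilon$, and $\delta$. For small $t$, define $j$ by $\rho_{j+1}<t\le\rho_j$. Each of the two balls $B$ in (6) lies in $\Omega\cap B(x,j\rho_j)$ and has radius at least $\rho_{j+1}/(j+1)$.

By (iii), $e^{-1}\le\nu_q(B)/\nu_j(B)\le e$ for all $q\ge j$. The same bounds hold for slightly larger concentric balls, and so they hold with $\mu(B)$ in place of $\nu_q(B)$. In particular, $\Omega\subset\operatorname{spt}\mu$. By (i), $\nu_j(B)$ is within a factor $2$ of $W_{j-1}(x)\int_Bw_j$.

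Consequently, up to a factor bounded above and below independently of $t$, the ratio in (6) equals $m_1/m_0$. Here $m_1$ is the mean of $w_j$ over $B(x+ty,\varepsilon t)$, and $m_0$ is its mean over $B(x,\delta t)$.

*Step 4: the cone.* Let $y\in\Gamma$ and take $\delta:=\varepsilon$. Since $\langle p_j,y\rangle\ge0$ and $\theta_j(s)+2s$ is nondecreasing,

$$m_0\le m_1+2\min\{N_jt\|y\|,1\}.$$

We also have $m_1\ge c\min\{N_j\varepsilon t,1\}$. So $m_0/m_1$ is bounded, and $y\in D(\mu,x)$.

Now let $x$ have the property found at the end of Step 2, and let $y\notin\Gamma$. Choose $p\in P$ with $a:=-\langle p,y\rangle>0$. Put $\varepsilon:=a/4$, and let $\delta\le\varepsilon$. For those $j$ with $p_j=p$ and $x\in G_j$, take $t:=4\beta_j/(aN_j)$. By (i) and (ii), $\rho_{j+1}<t\le\rho_j$ when $j$ is large.

Modulo $1$, the function $N_j\langle p,\cdot\rangle$ maps $B(x,\delta t)$ into $[0,3\beta_j]$ and $B(x+ty,\varepsilon t)$ into $[-4\beta_j,-\beta_j]$. By (8), $m_1/m_0\le8\beta_j\to0$. Thus (6) fails for every $\delta\le\varepsilon$, and hence for every $\delta$. Therefore $y\notin D(\mu,x)$. ∎

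For example, there is a measure on the line for which (1) holds at almost every admissible point for all $y>0$, whatever the data. For the same measure, one pair of continuous functions violates the sum formula at almost every point for all $y<0$.

## 4. The Clarke Tangent Cone: Failure at Every Point

For a continuous function $g$ on $\mathbb R^2$, let $\hat\partial g(x)$ be the set of Fréchet subgradients at $x$. The limiting subgradient set $\partial g(x)$ consists of the limits of sequences $p_j\in\hat\partial g(x_j)$ with $x_j\to x$. The horizon set $\partial^\infty g(x)$ consists of the limits of $t_jp_j$ for such $p_j$, with $t_j\downarrow0$. The Clarke subgradient set is

$$\partial^Tg(x):=\{p\mid\langle p,\cdot\rangle\le g^T(x;\cdot)\}.$$

We use the following formula [13, Exercise 8.23], valid when $\partial g(x)\neq\varnothing$:

$$g^T(x;y)=\begin{cases}\sup\{\langle p,y\rangle\mid p\in\partial g(x)\}&\text{if }\langle q,y\rangle\le0\text{ for all }q\in\partial^\infty g(x),\\+\infty&\text{otherwise.}\end{cases}\tag{9}$$

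Fix a continuous, increasing, concave function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and

$$\lambda(t):=\omega(t)/t\to\infty\qquad\text{as }t\downarrow0.$$

Then $\lambda$ is nonincreasing. We say that $g$ has *modulus* $\omega$ if $|g(x)-g(z)|\le\omega(\|x-z\|)$ for all $x,z$.

**Lemma 4.1.** *There are a compact null set $S\subset\mathbb R$ and functions $\varphi:\mathbb R\to[0,1]$ and $\gamma:\mathbb R\to\mathbb R$ with the following properties.*

(a) *$\varphi$ is locally constant off $S$, vanishes outside $(-1,1)$, and equals $1$ exactly at $0$.*

(b) *For some constant $C$, $\varphi$ has modulus $Ct\sqrt{\lambda(t)}$.*

(c) *$\gamma$ is strictly increasing and $C^1$, with $\gamma(0)=0$ and $0\le\gamma'\le1$. Moreover, $\gamma'(s)=0$ whenever $\gamma(s)\in S-S$.*

*Proof.* Choose an infinite set $J$ of positive integers so sparse that

$$8^{|J\cap[1,j]|}\le C_0\sqrt{\lambda(8^{-j})}$$

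for some $C_0$ and all $j\ge0$. Let $\sigma$ be the distribution of $\sum e_j8^{-j}$, where the digits $e_j$ are independent, uniform on $\{0,\dots,7\}$ for $j\notin J$, and zero for $j\in J$. An interval of length $t\in(8^{-j-1},8^{-j}]$ has $\sigma$-measure at most

$$3\cdot8^{-j}\,8^{|J\cap[1,j]|}\le24C_0\,t\sqrt{\lambda(t)}.$$

Put $\varphi(u):=\sigma((|u|,\infty))$ and $S:=\operatorname{spt}\sigma\cup(-\operatorname{spt}\sigma)$. Since $0\in\operatorname{spt}\sigma$, properties (a) and (b) follow.

For each $j\in J$, the compact set $Z:=S-S$ lies in $8^{1-j}\mathbb Z+[-2\cdot8^{-j},2\cdot8^{-j}]$. Apart from countably many points, its elements therefore have $j$th octal digit in $\{0,1,6,7\}$ for all $j\in J$. So $Z$ is null, as is $S\subset Z$.

Choose $r_q\downarrow0$ so that the $r_q$-neighborhood of $Z$ has measure at most $2^{-q}$, and set

$$\Psi:=1+\sum_q\big(1-\operatorname{dist}(\cdot,Z)/r_q\big)^+.$$

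Then $\Psi$ is locally integrable, and $1/\Psi$ is continuous and vanishes exactly on $Z$. Let $\gamma$ be the inverse of $u\mapsto\int_0^u\Psi$. Since $Z$ is null, a change of variables gives $\int_0^s(1/\Psi)(\gamma(r))\,dr=\gamma(s)$. Thus $\gamma'=(1/\Psi)\circ\gamma$, which proves (c). ∎

By (c), the horizontal lines $u\in S$ and the curves $u\in S+\gamma(s)$ are tangent wherever they meet, although they cross. We place small copies of this configuration densely in the plane.

**Theorem 4.2.** *There are functions $f_1,f_2:\mathbb R^2\to\mathbb R$ with modulus $\omega$, and a continuous vector field $v(x)=(1,a(x))$, such that for every $x\in\mathbb R^2$,*

$$0\in\partial f_i(x)\subset\partial^Tf_i(x)\subset\{p\mid|\langle p,v(x)\rangle|\le1\}\qquad(i=1,2),$$

$$\partial(f_1+f_2)(x)=\partial^T(f_1+f_2)(x)=\mathbb R^2.$$

*Each $f_i^T(x;\cdot)$ is proper, and*

$$f_1^T(x;v(x))+f_2^T(x;v(x))\le2<+\infty=(f_1+f_2)^T(x;v(x)).$$

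*Proof.* By Lemma 4.1, the number

$$c:=2-\max\{\varphi(u)+\varphi(u-\gamma(s))\mid\max(|s|,|u|)=1\}$$

lies in $(0,2]$. Let $(B_j)$ list the open discs with rational center and radius, each infinitely often. Starting from zero functions and $\ell_0:=1$, we construct continuous functions $f_1^j,f_2^j,a_j$, with $|a_j|\le1-2^{-j}$, such that:

(I) $f_1^j$ and $f_2^j$ are locally constant on a dense open set;

(II) $|\langle p,(1,a_j(x))\rangle|\le1$ for all $x$, all $p\in\hat\partial f_i^j(x)$, and $i=1,2$.

*Step 1: the perturbation.* At stage $j$, put $\kappa:=2^{-j-1}$ and $M=M_j:=(3j+2)/c>1$. By (I), there is an open disc $V\subset B_j$, with center $x_j$, such that both $f_i^{j-1}$ are constant on $\operatorname{cl}V$. Shrinking $V$, we may assume that $|a_{j-1}-\alpha|\le\kappa$ on $V$, where $\alpha:=a_{j-1}(x_j)$.

Choose a compactly supported function $\tau:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is $(1/M)$-Lipschitz, and is locally constant on a dense open set. Such a function is obtained by integrating a combination of characteristic functions of two Cantor sets of measure $M$.

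For a small $\ell=\ell_j>0$, introduce coordinates $(s,u)$ by $x=x_j+\ell(s,\alpha s+\kappa u)$, and define

$$g_1:=-M\ell\,\tau(s)\varphi(u),\qquad g_2:=-M\ell\,\tau(s)\varphi(u-\gamma(s)),\qquad f_i^j:=f_i^{j-1}+g_i.$$

Property (I) is preserved. The compact set $R:=\{s\in\operatorname{spt}\tau,\ |u|\le1+|s|\}$ contains the supports of the $g_i$ and the parallelogram $Q:=\{\max(|s|,|u|)\le1\}$. We take $\ell$ so small that $R\subset V$ and $M_j\ell_j\le\ell_{j-1}/4$.

We may also require that each $g_i$ have modulus $2^{-j}\omega$. To see this, write $g_i(x)=\ell\,G_i((x-x_j)/\ell)$. The function $G_i$ does not depend on $\ell$, and its increments over distances $t\le1$ are at most $C't\sqrt{\lambda(t)}$. For $r:=\|x-z\|\le\ell$, we get

$$|g_i(x)-g_i(z)|\le C'r\sqrt{\lambda(r/\ell)}\le C'r\sqrt{\lambda(r)}\le C'\omega(r)/\sqrt{\lambda(\ell)}.$$

For $r\ge\ell$, the increment is at most $M\ell\le M\omega(r)/\lambda(\ell)$. Since $\lambda(\ell)\to\infty$ as $\ell\downarrow0$, the requirement is met for small $\ell$.

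*Step 2: the vector field.* Let

$$L_1:=R\cap\{u\in S\},\qquad L_2:=R\cap\{u-\gamma(s)\in S\}.$$

Define $a_j:=\alpha$ on $L_1$, $a_j:=\alpha+\kappa\gamma'(s)$ on $L_2$, and $a_j:=a_{j-1}$ outside $V$. These definitions agree on $L_1\cap L_2$, where $\gamma(s)\in S-S$. By Tietze's theorem, $a_j$ extends continuously to the plane with $|a_j-a_{j-1}|\le2\kappa=2^{-j}$.

We check (II). Near a point outside $V$, the functions $f_i^j$ and $f_i^{j-1}$ coincide, and $a_j=a_{j-1}$ at that point. On $V\setminus R$ the functions are locally constant. So let $x\in R$ and $p\in\hat\partial f_i^j(x)=\hat\partial g_i(x)$.

If $x\notin L_i$, then near $x$ the function $g_i$ is a $1$-Lipschitz function of the first Cartesian coordinate alone. Hence $p=(p_1,0)$ with $|p_1|\le1$.

If $x\in L_i$, consider the $C^1$ curve through $x$ on which $u$ is constant (for $i=1$) or $u-\gamma(s)$ is constant (for $i=2$). Parametrize it by the first Cartesian coordinate. Its velocity at $x$ is $(1,a_j(x))$, and $g_i$ is $1$-Lipschitz along it. In both cases (II) follows.

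*Step 3: the limit.* The functions $f_i^j$ and $a_j$ converge uniformly, to $f_i$ and $a$, say. Each $f_i$ has modulus $\omega$. Since $M_q\ell_q\le\ell_{q-1}/4$ and $M_q>1$,

$$\sup|f_i-f_i^j|\le\sum_{q>j}M_q\ell_q\le\ell_j/3.\tag{10}$$

If $p\in\hat\partial f_i(x)$, there is a $C^1$ function $\psi$ with $\nabla\psi(x)=p$ such that $f_i-\psi$ has a strict local minimum at $x$. The functions $f_i^j-\psi$ then have local minima at points tending to $x$. By (II), $|\langle p,v(x)\rangle|\le1$.

By the continuity of $v$, the same bound holds for $p\in\partial f_i(x)$, and $\langle q,v(x)\rangle=0$ for $q\in\partial^\infty f_i(x)$.

*Step 4: dense minima.* At stage $j$, the value $f_i^j(x_j)$ lies $M_j\ell_j$ below the constant value of $f_i^j$ on the boundary of $V$. By (10), $f_i$ has a local minimum in $V\subset B_j$. So $0\in\partial f_i(x)$ for every $x$.

On the boundary of $Q$, the function $f_1^j+f_2^j$ exceeds its value at $x_j$ by at least $cM_j\ell_j=(3j+2)\ell_j$. By (10), $h:=f_1+f_2$ exceeds $h(x_j)$ there by at least $3j\ell_j$. Since $Q\subset B(x_j,\sqrt5\,\ell_j)$, the function $h-\langle p,\cdot\rangle$ has a local minimum in $B_j$ whenever $\|p\|\le j$.

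Each rational disc occurs for arbitrarily large $j$. Hence every $p\in\mathbb R^2$ is a Fréchet subgradient of $h$ at a dense set of points, and $\partial h(x)=\mathbb R^2$ for every $x$.

Formula (9) now gives $f_i^T(x;\cdot)\ge0$, $f_i^T(x;\pm v(x))\le1$, and $h^T(x;y)=+\infty$ for all $y\ne0$. The remaining assertions follow. ∎

**Remark 4.3.** (a) The functions of Theorem 4.2 satisfy every hypothesis of [15, Theorem 4.10] for a sum, except the qualification (31) there. Both conclusions of that theorem fail at every point. So does the inclusion $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$ for limiting subgradients.

(b) The condition on $\omega$ is sharp. If $\lambda$ is bounded, the functions are Lipschitz, and the Clarke sum formula holds everywhere [11].

(c) The dimension is also sharp. Adding dummy variables gives examples in every $\mathbb R^d$ with $d\ge2$. On the line, suppose that $f_1,f_2$ are lower semicontinuous and that both $f_i^T(x;\cdot)$ are proper. If the domains of these derivatives share a nonzero vector, that vector is interior to both, and Rockafellar's sum formula [11] applies. If they do not, then $\partial^Tf_1(x)+\partial^Tf_2(x)=\mathbb R$, and the formula holds trivially.

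## 5. Conclusion

The qualification conditions play very different roles in the two chain rules of [15]. For the Ursescu cone and data that are calm from below on a normed space, they are needed only on a $\sigma$-directionally porous set. In $\mathbb R^d$, the doubling cone of a measure gives exactly the directions in which they can be omitted almost everywhere. For the Clarke cone in dimension at least two, no modulus of continuity weaker than the Lipschitz one guarantees the sum formula at even a single point.
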